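# A Short Proof of the Accuracy-Privacy Trade-off for Shuffling-Based Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the average consensus algorithms of Wang, Liu, Guo, Qiao and Wu, which use distributed shuffling to approach the accuracy of centralized differentially private averaging. Their Gaussian and Laplace privacy theorems were proved by two separate spectral arguments. We derive both from one observation: changing an agent's datum has the same effect as translating the noises, and the Cauchy–Schwarz inequality along a single path bounds the translation. The privacy proof uses no eigenvalues, mixing estimates or composition theorem. It covers every parameter choice allowed by the original theorems. It also lowers the required shuffling noise from superexponential to polynomial in the network size.

## 1 Introduction

Average consensus lets a network of agents compute the mean of their data through local exchanges. Since the exchanged states can reveal the data to an eavesdropper, it is natural to require that the whole transcript be differentially private [2]. This problem was studied in [3, 4]. Among the algorithms of [4], the best one perturbs each initial state once with independent noise. With $n$ agents, its mean-square error is $n$ times that of a trusted center.

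Noises that cancel in the sum can close this gap. Sabater, Bellet and Ramon [5] combined independent Gaussian noises with pairwise canceling ones on the edges. Allouah et al. [6] bounded the privacy loss of such noises through the algebraic connectivity. For pure differential privacy, Pathegama et al. [7] constructed a correlated noise law that approaches the centralized optimum, leaving aside its distributed generation. Ren et al. [8] characterized the privacy of linear Gaussian and Laplace mechanisms whose noise matrix has full column rank.

Wang et al. [1] generate zero-sum noise by a distributed shuffling (DiShuf) mechanism, built on the encrypted exchange of [9]. Their main results are two privacy theorems [1, Theorems 1 and 4], from which the nearly centralized trade-offs follow. The Gaussian proof imports an estimate on products of stochastic matrices [10], turns it into eigenvalue bounds, and then diagonalizes and whitens the mechanism. The Laplace proof also inverts a submatrix of the eigenvector matrix, splits the mechanism in two, and applies the composition theorem. We know of no other proof of these theorems. The results of [5, 6, 7] concern different noises. The Laplace criterion of [8] does not apply directly, since here $n+1$ noises drive $n$ outputs.

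Our contribution is one elementary proof of both theorems. We never compute the law of the correlated noise, and work only with the independent noises that generate it. The Gaussian and Laplace cases then differ only in how these noises are translated and in the norm that measures the translation.

The ingredients have clear precedents. Matching two executions by translating their noises is known as randomness alignment [11], and was used for consensus in [3, 4]. The idea of spreading one agent's change over the whole graph comes from [5], whose Gaussian analysis is the closest to ours. Lemma 1 is a form of the classical fact that effective resistance is at most the resistance of a path [12]. Its proof is the path argument familiar from diameter bounds on Laplacian eigenvalues [13]. What we add is their combination for DiShuf, and the resulting noise levels.

Section 2 states the problem and Section 3 contains the common argument. Sections 4 and 5 give the Gaussian and Laplace results, numbered as in [1] and proved in the appendices. Section 6 compares noise levels, and Section 7 concludes.

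**Notation.** We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $1$-, $2$- and maximum norms, $\mathbf e_i$ for the $i$-th basis vector, and $\mathbf 1$ for the all-ones vector. A *probability vector* has nonnegative entries summing to one. The Laplace law $\mathcal L(0,\sigma)$ has density $e^{-|y|/\sigma}/(2\sigma)$. With $\Phi$ the standard normal distribution function and $\epsilon\ge0$, let
$$
\kappa_\epsilon(r)=\Phi\Big(\frac r2-\frac\epsilon r\Big)-e^\epsilon\,\Phi\Big(-\frac r2-\frac\epsilon r\Big),\qquad r>0 .
$$
This function has derivative $\Phi'(r/2-\epsilon/r)>0$ and increases from $0$ to $1$. For $\delta\in(0,1)$ we put $\bar\kappa=\kappa_\epsilon^{-1}(\delta)$.

## 2 Problem Statement

### 2.1 Preliminaries

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a graph on $\mathrm V=\{1,\dots,n\}$, $n\ge2$. Agent $i$ holds $d_i\in\mathbb R$, and the target is $d^*=\mathbf 1^\top\mathbf d/n$.

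**Assumption 1.** $\mathrm G$ is undirected, loopless and connected. Its edges carry weights $w_{ij}=w_{ji}>0$ with $\sum_j w_{ij}<1$ for each $i$.

Let $D\le n-1$ be the diameter of $\mathrm G$, and $\mathbf L$ the Laplacian with weights $w_{ij}$. The agents iterate
$$
\mathbf x(t+1)=(\mathbf I-\mathbf L)\mathbf x(t). \tag{1}
$$
Let $\beta$ be the norm of $\mathbf I-\mathbf L$ on $\mathbf 1^\perp$. Connectivity and Gershgorin's theorem give $\beta<1$.

We keep the model of [1]. Arithmetic is exact, and ciphertexts are taken to reveal nothing. The eavesdropper's view is therefore $\mathscr M(\mathbf d)=(\mathbf x(t))_{t\ge0}$.

**Definition.** An algorithm is *$(\epsilon,\delta)$-differentially private under $\mu$-adjacency* if
$$
\mathbb P(\mathscr M(\mathbf d)\in\mathcal M)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf d')\in\mathcal M)+\delta \tag{2}
$$
for every measurable $\mathcal M$, whenever $\mathbf d=\mathbf d'+s\mathbf e_i$ with $i\in\mathrm V$ and $|s|\le\mu$. The case $\delta=0$ is called $\epsilon$-differential privacy.

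We need only the standard guarantees of the Gaussian [14] and Laplace [2] mechanisms, whose proofs we recall.

**Proposition 1.** *Let $\boldsymbol\omega\in\mathbb R^N$ have i.i.d. entries and let $\mathbf z\in\mathbb R^N$. Then*
$$
\mathbb P(\boldsymbol\omega+\mathbf z\in B)\le e^\epsilon\,\mathbb P(\boldsymbol\omega\in B)+\delta\quad\text{for all Borel sets }B \tag{3}
$$
*in each of the following cases.*

- ***Gaussian mechanism.*** *The entries are $\mathcal N(0,1)$ and $\|\mathbf z\|\le\bar\kappa$.*
- ***Laplace mechanism.*** *The entries are $\mathcal L(0,1)$, $\|\mathbf z\|_1\le\epsilon$ and $\delta=0$.*

*Proof.* We may assume $r=\|\mathbf z\|>0$. In the Gaussian case, the ratio of the densities of $\boldsymbol\omega+\mathbf z$ and $\boldsymbol\omega$ at $\mathbf y$ is $\exp(\mathbf z^\top\mathbf y-r^2/2)$. So $\mathbb P(\boldsymbol\omega+\mathbf z\in B)-e^\epsilon\mathbb P(\boldsymbol\omega\in B)$ is largest for $B=\{\mathbf y:\mathbf z^\top\mathbf y>\epsilon+r^2/2\}$, where it equals $\kappa_\epsilon(r)\le\delta$. In the Laplace case the ratio is $\exp(\|\mathbf y\|_1-\|\mathbf y-\mathbf z\|_1)\le e^\epsilon$. ∎

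### 2.2 Problem Definition

A trusted center can publish $d^*$ privately with mean-square error $\mu^2/(n\bar\kappa)^2$ using Gaussian noise, or $2\mu^2/(n\epsilon)^2$ using Laplace noise. Our task is to prove that the algorithms of [1] are private at the noise levels given there, which bring their errors arbitrarily close to these values.

The algorithms have a positive integer parameter $\bar a$. Put
$$
c=\frac1{2(n+\bar a^{-2})}<\frac1{2n},\qquad \rho=\frac cD,\qquad \alpha=(1-c^{\,n-1})^{1/(n-1)} .
$$
The conditions of [1] are written with $\alpha$, whereas our argument produces $\rho$. The two compare as follows:
$$
1-\alpha\le c^{\,n-1}\le\frac c{n-1}\le\rho,\qquad (n-1)\alpha^2\ge\frac n4 . \tag{4}
$$
The first inequality is $\alpha\ge\alpha^{n-1}$. The second is an equality for $n=2$, and follows from $c^{\,n-2}\le c<1/(n-1)$ for $n\ge3$. The third is $D\le n-1$. Finally $\alpha\ge1-c>3/4$, so $(n-1)\alpha^2\ge(n-1)/2\ge n/4$.

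## 3 Distributed Shuffling Mechanism

The DiShuf mechanism of [1] works as follows. Agent $i$ draws a noise $\eta_i$ and sets $\bar d_i=d_i+\eta_i$. For each neighbor $j$ it also draws an integer multiplier $a_{i\to j}\in[\bar a/\sqrt2,\bar a]$, independently of the data and of all noises. Through an exchange of Paillier ciphertexts it obtains $a_{j\to i}(\bar d_j-\bar d_i)$ from each neighbor $j$, and it outputs
$$
\Delta_i=\sum_{j:\{i,j\}\in\mathrm E}a_{i\to j}a_{j\to i}(\bar d_j-\bar d_i).
$$
Both algorithms then start (1) from
$$
x_i(0)=d_i+\zeta\Delta_i+\gamma_i,\qquad \zeta=\frac1{n\bar a^2+1}. \tag{5}
$$
Here $\gamma_i$ is a further noise for $i$ in a fixed set $\mathrm S\subseteq\mathrm V$, and $\gamma_i=0$ otherwise. All noises are independent. The $\eta_i$ have scale $\sigma_\eta>0$, and the $\gamma_i$, $i\in \mathrm S$, have scale $\sigma_\gamma>0$.

The multipliers are independent of the noises, and their law does not depend on the data. It therefore suffices to prove (2) for each value of the multipliers and then average. We fix them throughout the privacy analysis.

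Let $\mathbf A$ be the Laplacian of $\mathrm G$ with weights $a_{ij}=\zeta a_{i\to j}a_{j\to i}\in[c,2c]$, and let $\mathbf P=\mathbf I-\mathbf A$. Then (5) reads
$$
\mathbf x(0)=F(\mathbf d,\boldsymbol\eta,\boldsymbol\gamma):=\mathbf P\mathbf d-\mathbf A\boldsymbol\eta+\boldsymbol\gamma . \tag{6}
$$
Since $\mathbf 1^\top\mathbf A=0$ and $2c(n-1)<1$, every column of $\mathbf P$ is a probability vector.

**Lemma 1.** *For any probability vectors $\mathbf p,\mathbf q\in\mathbb R^n$ there is $\mathbf u\in\mathbb R^n$ with*
$$
\mathbf p=\mathbf q-\mathbf A\mathbf u,\qquad \|\mathbf u\|_\infty\le\frac1{2\rho}.
$$

*Proof.* We have $\mathbf u^\top\mathbf A\mathbf u=\sum_{\{j,k\}\in\mathrm E}a_{jk}(u_j-u_k)^2$. As $\mathrm G$ is connected, the symmetric matrix $\mathbf A$ has kernel $\mathbb R\mathbf 1$, and hence range $\mathbf 1^\perp$. Solve $\mathbf A\mathbf u=\mathbf q-\mathbf p$, and add a constant to $\mathbf u$ so that $\max_j u_j=-\min_j u_j=m$.

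A minimizer and a maximizer are joined by a path with at most $D$ edges, along which the increments of $\mathbf u$ sum to $2m$. By Cauchy–Schwarz,
$$
\frac cD\,(2m)^2\le\mathbf u^\top\mathbf A\mathbf u=\mathbf u^\top\mathbf q-\mathbf u^\top\mathbf p\le2m .
$$
Thus $m\le1/(2\rho)$. ∎

Let $\boldsymbol\omega=(\boldsymbol\eta/\sigma_\eta,\ \boldsymbol\gamma_{\mathrm S}/\sigma_\gamma)$ be the vector of normalized noises, where the subscript denotes restriction to $\mathrm S$.

**Lemma 2.** *Let $\mathbf d=\mathbf d'+s\mathbf e_i$, and suppose that $\mathbf P\mathbf e_i=\mathbf q-\mathbf A\mathbf u$ with $\mathbf q$ supported in $\mathrm S$. Then (2) follows from (3) for*
$$
\mathbf z=s\,(\mathbf u/\sigma_\eta,\ \mathbf q_{\mathrm S}/\sigma_\gamma).
$$

*Proof.* By (6),
$$
F(\mathbf d,\boldsymbol\eta,\boldsymbol\gamma)=F(\mathbf d',\,\boldsymbol\eta+s\mathbf u,\,\boldsymbol\gamma+s\mathbf q),
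$$
and by (1) the view is a function of $\mathbf x(0)$. Let $B$ be the set of values of $\boldsymbol\omega$ for which $\mathscr M(\mathbf d')\in\mathcal M$. Then $\mathscr M(\mathbf d)\in\mathcal M$ exactly when $\boldsymbol\omega+\mathbf z\in B$. ∎

It remains to choose $\mathbf q$ for each algorithm.

## 4 $(\epsilon,\delta)$-Differential Privacy of DiShuf-Based Consensus: Gaussian Mechanism

### 4.1 Algorithm

**Algorithm G** ([1, Algorithm 2]).

1. Run DiShuf with $\eta_i\sim\mathcal N(0,\sigma_\eta^2)$.
2. Initialize by (5) with $\mathrm S=\mathrm V$ and $\gamma_i\sim\mathcal N(0,\sigma_\gamma^2)$.
3. Iterate (1).

### 4.2 Privacy and Accuracy Analysis

The next two theorems are proved in Appendices A and B.

**Theorem 1 (Differential Privacy).** *Let $\epsilon\ge0$, $\delta\in(0,1)$ and $\mu>0$. Algorithm G is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency if*
$$
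\frac1{n\sigma_\gamma^2}+\frac{n/4}{\sigma_\gamma^2+\rho^2\sigma_\eta^2}\le\frac{\bar\kappa^2}{\mu^2}. \tag{7}
$$
*In particular, it is private under the condition of [1, Theorem 1],*
$$
\frac1{n\sigma_\gamma^2}+\frac{(n-1)\alpha^2}{\sigma_\gamma^2+(1-\alpha)^2\sigma_\eta^2}\le\frac{\bar\kappa^2}{\mu^2}. \tag{8}
$$

**Theorem 2 (Convergence).** *In Algorithm G, $|x_i(t)-x(\infty)|=\mathcal O(\beta^t)$, where $x(\infty)=d^*+\mathbf 1^\top\boldsymbol\gamma/n$. Moreover, $\mathbb E[x_i(t)-d^*]\to0$ and $\mathbb E|x_i(t)-d^*|^2\to\sigma_\gamma^2/n$.*

For a design parameter $g>0$, consider the noise levels
$$
\sigma_\gamma=\frac{(1+g)\mu}{\sqrt n\,\bar\kappa},\qquad
\sigma_\eta^2\ge\frac{(1+g)^2\mu^2}{\lambda^2\bar\kappa^2}\left[\frac{\nu}{(1+g)^2-1}-\frac1n\right]. \tag{9}
$$
With this $\sigma_\gamma$, the inequality in (9) is a rearrangement of (7) when $(\nu,\lambda)=(n/4,\rho)$. It is a rearrangement of (8) when $(\nu,\lambda)=((n-1)\alpha^2,1-\alpha)$, which is the choice in [1]. Theorems 1 and 2 thus give the following.

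**Theorem 3 (Trade-off).** *Let $\epsilon\ge0$, $\delta\in(0,1)$ and $\mu,g>0$. Under (9), with either choice of $(\nu,\lambda)$, Algorithm G is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency, and*
$$
\lim_{t\to\infty}\mathbb E|x_i(t)-d^*|^2=(1+g)^2\frac{\mu^2}{n^2\bar\kappa^2}.
$$

## 5 $\epsilon$-Differential Privacy of DiShuf-Based Consensus: Laplace Mechanism

### 5.1 Algorithm

**Algorithm L** ([1, Algorithm 3]). Fix a secure agent $k^*\in\mathrm V$.

1. Run DiShuf with $\eta_i\sim\mathcal L(0,\sigma_\eta)$.
2. Initialize by (5) with $\mathrm S=\{k^*\}$ and $\gamma_{k^*}\sim\mathcal L(0,\sigma_\gamma)$.
3. Iterate (1).

### 5.2 Privacy and Accuracy Analysis

Theorem 4 is proved in Appendix C, and Theorem 5 in Appendix B.

**Theorem 4 (Differential Privacy).** *Let $\epsilon,\mu>0$ and $h>1$. Algorithm L is $\epsilon$-differentially private under $\mu$-adjacency if*
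$$
\sigma_\gamma\ge\frac{h\mu}\epsilon,\qquad \sigma_\eta\ge\frac{\mu hn}{2\rho(h-1)\epsilon}. \tag{10}
$$
*In particular, it is private under the condition of [1, Theorem 4],*
$$
\sigma_\gamma\ge\frac{h\mu}\epsilon,\qquad \sigma_\eta\ge\frac{2\mu hn\sqrt{n-1}}{(1-\alpha)(h-1)\epsilon}. \tag{11}
$$

**Theorem 5 (Convergence).** *In Algorithm L, $|x_i(t)-x(\infty)|=\mathcal O(\beta^t)$, where $x(\infty)=d^*+\gamma_{k^*}/n$. Moreover, $\mathbb E[x_i(t)-d^*]\to0$ and $\mathbb E|x_i(t)-d^*|^2\to2\sigma_\gamma^2/n^2$.*

**Remark 1.** The difficulty identified in [1] for Theorem 4 is that linear combinations of Laplace variables need not be Laplace. It does not arise here, because Lemma 2 translates the noises before they are combined.

Theorems 4 and 5 together give the trade-off.

**Theorem 6 (Trade-off).** *Let $\epsilon,\mu>0$ and $h>1$. Under (10) or (11), Algorithm L is $\epsilon$-differentially private under $\mu$-adjacency, and*
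$$
\lim_{t\to\infty}\mathbb E|x_i(t)-d^*|^2\ge h^2\,\frac{2\mu^2}{n^2\epsilon^2},
$$
*with equality when $\sigma_\gamma=h\mu/\epsilon$.*

As $g\downarrow0$ and $h\downarrow1$, the errors attainable in Theorems 3 and 6 tend to those of the trusted center.

## 6 Case Studies

By (4), $1/(1-\alpha)>(2n)^{n-1}$, whereas $1/\rho\le2(n+1)D$. For fixed privacy parameters and fixed $g$ and $h$, the values of $\sigma_\eta$ required in [1] therefore grow superexponentially with $n$. Ours are $\mathcal O(n^{3/2}D)$ for Gaussian noise and $\mathcal O(n^2D)$ for Laplace noise.

As an example, take the network used in [1], a cycle with $n=10$ and $\bar a=10^4$. Here $D=5$, $\rho\approx10^{-2}$ and $1-\alpha\approx2.17\times10^{-13}$. Evaluating (9)–(11) gives the following approximate thresholds for $\sigma_\eta$. Within each row, the privacy level and the limiting error are the same.

| Mechanism | Condition of [1] | Present condition |
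|---|---|---|
| Gaussian, $g=0.01$ | $9.8\times10^{13}\,\mu/\bar\kappa$ | $1.13\times10^{3}\,\mu/\bar\kappa$ |
| Laplace, $h=1.1$ | $3.0\times10^{15}\,\mu/\epsilon$ | $5.5\times10^{3}\,\mu/\epsilon$ |

## 7 Conclusion

We proved both privacy theorems of [1] by translating the noises and bounding the translation along one path. The original trade-offs follow at full strength, and they hold with polynomial shuffling noise. As in [1], the analysis assumes ideal encryption and exact arithmetic. Accounting for quantization and for colluding agents is left for future work.

## Appendix A. Proof of Theorem 1

Let $\mathbf d=\mathbf d'+s\mathbf e_i$ with $|s|\le\mu$. Put $\mathbf p=\mathbf P\mathbf e_i$ and $\mathbf b=\mathbf p-\mathbf 1/n$. Then $\mathbf b\perp\mathbf 1$ and
$$
\|\mathbf b\|^2=\|\mathbf p\|^2-\frac1n\le1-\frac1n\le\frac n4 .
$$
Lemma 1, applied to $\mathbf p$ and $\mathbf 1/n$, gives $\mathbf v$ with $\mathbf b=-\mathbf A\mathbf v$ and $\|\mathbf v\|^2\le n/(4\rho^2)$. We share $\mathbf b$ between the two noises by setting
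$$
\mathbf q=\frac{\mathbf 1}n+\theta\mathbf b,\qquad \mathbf u=(1-\theta)\mathbf v,\qquad \theta=\frac{\sigma_\gamma^2}{\sigma_\gamma^2+\rho^2\sigma_\eta^2}.
$$
Then $\mathbf q-\mathbf A\mathbf u=\mathbf p$, and the vector $\mathbf z$ of Lemma 2 satisfies
$$
\frac{\|\mathbf z\|^2}{\mu^2}
\le\frac1{n\sigma_\gamma^2}+\frac n4\left(\frac{\theta^2}{\sigma_\gamma^2}+\frac{(1-\theta)^2}{\rho^2\sigma_\eta^2}\right)
=\frac1{n\sigma_\gamma^2}+\frac{n/4}{\sigma_\gamma^2+\rho^2\sigma_\eta^2}.
$$
Under (7) we get $\|\mathbf z\|\le\bar\kappa$, so Proposition 1 and Lemma 2 give (2). By (4), condition (8) implies (7). ∎

## Appendix B. Proof of Theorems 2 and 5

Since $\mathbf 1^\top\mathbf A=0$, the mean of the initial states in (6) is $x(\infty)=d^*+\mathbf 1^\top\boldsymbol\gamma/n$. The matrix $\mathbf I-\mathbf L$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself with norm $\beta$. Hence
$$
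\|\mathbf x(t)-x(\infty)\mathbf 1\|\le\beta^t\|\mathbf x(0)\| .
$$
The weights $a_{ij}$ are bounded, so $\mathbb E\|\mathbf x(0)\|^2<\infty$ and the convergence also holds in mean square. Finally, $\mathbf 1^\top\boldsymbol\gamma/n$ has mean zero. Its variance is $\sigma_\gamma^2/n$ in Algorithm G and $2\sigma_\gamma^2/n^2$ in Algorithm L. ∎

## Appendix C. Proof of Theorem 4

Let $\mathbf d=\mathbf d'+s\mathbf e_i$ with $|s|\le\mu$. Lemma 1, with $\mathbf p=\mathbf P\mathbf e_i$ and $\mathbf q=\mathbf e_{k^*}$, gives $\mathbf u$ with $\mathbf P\mathbf e_i=\mathbf e_{k^*}-\mathbf A\mathbf u$ and $\|\mathbf u\|_1\le n/(2\rho)$. Under (10), the vector $\mathbf z$ of Lemma 2 satisfies
$$
\|\mathbf z\|_1\le\frac\mu{\sigma_\gamma}+\frac{\mu n}{2\rho\sigma_\eta}\le\frac\epsilon h+\frac{(h-1)\epsilon}h=\epsilon .
$$
Proposition 1 and Lemma 2 give (2) with $\delta=0$. By (4), condition (11) implies (10). ∎

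## References

[1] L. Wang, W. Liu, F. Guo, Z. Qiao and Z. Wu, "Differentially private average consensus with improved accuracy-privacy trade-off," arXiv:2309.08464, 2023.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Theory of Cryptography Conference*, 2006.

[3] Z. Huang, S. Mitra and G. Dullerud, "Differentially private iterative synchronous consensus," *ACM Workshop on Privacy in the Electronic Society*, 2012.

[4] E. Nozari, P. Tallapragada and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[5] C. Sabater, A. Bellet and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," *Machine Learning*, vol. 111, 2022. arXiv:2006.07218.

[6] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," *International Conference on Machine Learning*, 2024. arXiv:2405.01031.

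[7] M. Pathegama, S. Avasarala, V. R. Cadambe and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

[8] Z. Ren, L. Wang, D. Yuan and G. Shi, "Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems," arXiv:2601.14725, 2026.

[9] M. Ruan, H. Gao and Y. Wang, "Secure and privacy-preserving consensus," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[10] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[11] D. Zhang and D. Kifer, "LightDP: Towards automating differential privacy proofs," *ACM Symposium on Principles of Programming Languages*, 2017.

[12] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America, 1984.

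[13] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs and Combinatorics*, vol. 7, 1991.

[14] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," *International Conference on Machine Learning*, 2018.
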